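# A DIRECT PROOF OF THE GAMMA MINIMAX ROBUSTNESS OF BAYES RULES

Claude

*Autonomous unpublished manuscript*

A short proof is given of R. L. Berger's theorem that a Bayes rule in a multiple decision problem stays Γ-minimax under slight ε-contamination of the distributions. The maximum risk of an arbitrary rule is compared with that of the Bayes rule by two elementary inequalities. No least favorable distributions have to be constructed beforehand, no saddle point theorem is used, and no cases are distinguished. The contamination level is the same as in the original proof. The method also gives a bound which does not require Berger's disjointness hypothesis and, in hypothesis testing, the exact level.

Key Words: ε-contamination, maximum Bayes risk, least favorable prior.

## 1. INTRODUCTION

A Bayes rule is computed from a list of distributions and a prior on that list. If each distribution is trusted only with probability \(1-\varepsilon\), it must be replaced by a neighborhood, and the prior determines only the total weight of each neighborhood. The Γ-minimax criterion (Robbins (1964), Blum and Rosenblatt (1967)) judges a rule by its largest Bayes risk over all priors with these weights. Berger (1978, Theorem 3.1) showed that, with finitely many distributions and actions and under a mild condition, the original Bayes rule is still best by this criterion for some \(\varepsilon>0\).

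Berger's proof is the only earlier one known to the present author. Like the work of Huber (1965) on testing, it proceeds through least favorable distributions (see Fauß, Zoubir and Poor (2021) for a survey of this method). Contaminating densities are constructed and normalized, in two cases. The original rule is checked to be Bayes for the contaminated densities, in three cases. A risk bound and a corollary of a saddle point theorem then complete the argument.

The proof given here compares maximum risks directly. To lower its largest loss under the \(i\)th distribution, a competing rule must depart from the Bayes rule at *every* point where the Bayes rule incurs that largest loss. So it must depart on a whole set of positive measure, and this raises its risk in the uncontaminated problem. The saving has weight \(\varepsilon\) and the cost has weight \(1-\varepsilon\), so for small \(\varepsilon\) nothing is gained.

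Several ingredients come from earlier work. The quantities \(\Delta\), \(I\) and \(c_i\) below occur in Berger's (3.11), (4.1) and (4.2). Writing a maximum risk under contamination as an average plus a supremum is standard. The analogous criterion for priors goes back to Hodges and Lehmann (1952), and Kharin (1982) studied the guaranteed risks of Bayes and robust classification rules under contamination. The principle that a minimizer survives a small perturbation when the objective grows linearly away from it is familiar in optimization (see, e.g., Mangasarian and Meyer (1979)).

Section 2 sets out the problem, and Section 3 proves the theorem. The remaining sections are supplements. Section 4 removes the disjointness hypothesis, and Section 5 shows that the contamination level is exact in hypothesis testing.

## 2. NOTATION AND MAXIMUM RISK

Let \(F_1,\dots,F_k\) be distinct probability measures on \(\mathcal X=\mathbb R^n\). They have densities \(f_1,\dots,f_k\) with respect to a measure \(\mu\) which is absolutely continuous with respect to \(F_1+\dots+F_k\). The prior \(\pi\) gives mass \(\pi_i\ge0\) to \(F_i\). The action space \(\mathcal A\) is finite and has at least two elements; with one action, all rules and priors below have the same risk and nothing needs proof. The losses \(L(F_i,a)\) are finite and non-negative.

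A decision rule \(\delta\) takes action \(a\) with probability \(\delta(a|x)\). Risk is denoted by \(R\) and Bayes risk by \(B\). Put
\[
S(x,a)=\sum_{i}\pi_iL(F_i,a)f_i(x),
\]
so that
\[
B(\pi,\delta)=\int\sum_{a}\delta(a|x)\,S(x,a)\,d\mu(x).\tag{2.1}
\]
Throughout, \(\delta^*\) is a non-randomized Bayes rule whose action \(\delta^*(x)\) minimizes \(S(x,\cdot)\) for every \(x\).

The contamination neighborhoods are
\[
\mathcal F_{i\varepsilon}=\{(1-\varepsilon)F_i+\varepsilon H:\ H\text{ a probability measure on }\mathcal X\}.
\]
Only values of \(\varepsilon\) for which they are disjoint are considered. This includes all small \(\varepsilon\), since a common member of \(\mathcal F_{i\varepsilon}\) and \(\mathcal F_{j\varepsilon}\) forces
\[
(1-\varepsilon)\sup_E|F_i(E)-F_j(E)|\le\varepsilon .
\]
Every member of \(\mathcal F_{i\varepsilon}\) is assigned the loss \(L(F_i,\cdot)\). The class \(\Gamma_\varepsilon\) consists of the priors \(\gamma\) with \(\gamma(\mathcal F_{i\varepsilon})=\pi_i\) for all \(i\). As usual, the neighborhoods, single points and risk functions are taken to be measurable. Let
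\[
W(\delta)=\sup_{\gamma\in\Gamma_\varepsilon}B(\gamma,\delta).
\]
The following terms have the same meaning as in Berger (1978, Definitions 2.1 and 2.2).

**Definition 2.1.** A rule is *\(\Gamma_\varepsilon\)-minimax* if it minimizes \(W\). A prior \(\gamma^*\in\Gamma_\varepsilon\) is *least favorable* if \(B(\gamma^*,\delta)=W(\delta)\) for some \(\Gamma_\varepsilon\)-minimax rule \(\delta\).

To evaluate \(W\), put
\[
\ell_i(x,\delta)=\sum_a\delta(a|x)L(F_i,a),\qquad M_i(\delta)=\sup_x\ell_i(x,\delta).
\]
For \(G=(1-\varepsilon)F_i+\varepsilon H\),
\[
R(G,\delta)=(1-\varepsilon)R(F_i,\delta)+\varepsilon\int\ell_i(x,\delta)\,dH(x).\tag{2.2}
\]
The integral is at most \(M_i(\delta)\), and point masses \(H\) bring it arbitrarily close to \(M_i(\delta)\). A prior in \(\Gamma_\varepsilon\) may put its mass \(\pi_i\) on any one member of \(\mathcal F_{i\varepsilon}\). Hence
\[
W(\delta)=(1-\varepsilon)B(\pi,\delta)+\varepsilon\sum_i\pi_iM_i(\delta).\tag{2.3}
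\]

## 3. Γ-MINIMAXITY OF THE BAYES RULE

Let
\[
\Delta(x)=\min_{a\ne\delta^*(x)}S(x,a)-S(x,\delta^*(x)),\qquad
I(E)=\int_E\Delta\,d\mu,\qquad c_i=\pi_iM_i(\delta^*).
\]
The function \(\Delta\) is non-negative and integrable, and it is positive exactly where the Bayes action is unique. Define
\[
A_i=\{x:\ L(F_i,\delta^*(x))=M_i(\delta^*),\ \Delta(x)>0\},\qquad 1\le i\le k.
\]

**Theorem 3.1** (Berger (1978)). *Suppose there are disjoint sets \(B_i\subset A_i\) with \(\mu(B_i)>0\), \(1\le i\le k\). Then \(\delta^*\) is \(\Gamma_\varepsilon\)-minimax whenever*
\[
\varepsilon c_i\le(1-\varepsilon)I(B_i),\qquad 1\le i\le k,\tag{3.1}
\]
*and (3.1) holds for all sufficiently small \(\varepsilon>0\).*

*Under (3.1), the prior \(\gamma^*\) giving mass \(\pi_i\) to \((1-\varepsilon)F_i+\varepsilon H_i\) is least favorable for any probability measures \(H_i\) with \(H_i(B_i)=1\). In particular, \(H_i\) may be taken to be a linear combination of the \(F_j\)'s with support \(B_i\), namely*
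\[
H_i(E)=\sum_jF_j(E\cap B_i)\Big/\sum_jF_j(B_i).\tag{3.2}
\]

**Remark 3.1.** Condition (3.1) says that \(\varepsilon\le I(B_i)/(c_i+I(B_i))\) for each \(i\). These are the constants \(\varepsilon_i\) of the original proof (Berger's (4.3)), so his level \(\varepsilon^*\) is retained.

**Remark 3.2.** As in the original, "with support \(B_i\)" means that the combination is restricted to \(B_i\). Since \(\mu\) and \(F_1+\dots+F_k\) have the same null sets, the denominator in (3.2) is positive and \(H_i\) has a positive density almost everywhere on \(B_i\). The coefficients in (3.2) are constants, whereas those in Berger's (3.11) may change with \(x\).

**Proof.** Since \(\Delta>0\) on \(B_i\), each \(I(B_i)\) is positive, so (3.1) holds for small \(\varepsilon\).

Let \(\delta\) be any rule. Let \(q(x)=1-\delta(\delta^*(x)|x)\) be the probability that it departs from \(\delta^*\) at \(x\), and put \(q_i=\inf_{B_i}q\). A departure at \(x\) raises \(S(x,\cdot)\) by at least \(\Delta(x)\). So, by (2.1) and the disjointness of the \(B_i\),
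\[
B(\pi,\delta)-B(\pi,\delta^*)\ \ge\ \int q\Delta\,d\mu\ \ge\ \sum_iq_iI(B_i).\tag{3.3}
\]
On \(A_i\), the action \(\delta^*(x)\) has loss \(M_i(\delta^*)\) under \(F_i\), and the other actions have non-negative loss. So
\[
\ell_i(x,\delta)\ \ge\ (1-q(x))\,M_i(\delta^*),\qquad x\in A_i.\tag{3.4}
\]
Taking the supremum over \(B_i\) gives \(M_i(\delta)\ge(1-q_i)M_i(\delta^*)\). Substituting this and (3.3) into (2.3), and using (3.1), yields
\[
W(\delta)-W(\delta^*)\ \ge\ \sum_iq_i\big[(1-\varepsilon)I(B_i)-\varepsilon c_i\big]\ \ge\ 0 .
\]
Thus \(\delta^*\) is \(\Gamma_\varepsilon\)-minimax.

Finally, \(\ell_i(x,\delta^*)=M_i(\delta^*)\) on \(B_i\). If \(H_i(B_i)=1\) for all \(i\), then (2.2) and (2.3) give \(B(\gamma^*,\delta^*)=W(\delta^*)\), so \(\gamma^*\) is least favorable. ||

This proves all of Berger's theorem. His proof also establishes a fact which is not in his statement, that \(\delta^*\) is Bayes with respect to a suitable least favorable prior. That fact follows from the same two inequalities when the infimum \(q_i\) is replaced by an average. The densities used for this purpose are Berger's when \(c_i>0\).

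**Theorem 3.2.** *Assume the hypothesis of Theorem 3.1 and (3.1). Let \(H_i\) have density \(\Delta/I(B_i)\) on \(B_i\) and zero elsewhere. Then \(\delta^*\) is Bayes with respect to the corresponding least favorable prior \(\gamma^*\).*

**Proof.** Given \(\delta\), put \(\bar q_i=\int q\,dH_i\). Since \(\int_{B_i}q\Delta\,d\mu=\bar q_iI(B_i)\), (3.3) holds with \(\bar q_i\) in place of \(q_i\). Integrating (3.4) gives \(\int\ell_i(x,\delta)\,dH_i\ge(1-\bar q_i)M_i(\delta^*)\). By (2.2),
\[
B(\gamma^*,\delta)-B(\gamma^*,\delta^*)\ \ge\ \sum_i\bar q_i\big[(1-\varepsilon)I(B_i)-\varepsilon c_i\big]\ \ge\ 0.\quad||
\]

## 4. A BOUND FOR THE CONTAMINATION LEVEL

The level in (3.1) depends on the choice of the \(B_i\). Berger (1978, Section 4) gave upper and lower bounds on the level attainable by the best choice when the distributions are continuous. With the direct argument, no choice has to be made. For \(J\subset\{1,\dots,k\}\), write \(A_J=\bigcup_{i\in J}A_i\) and \(c_J=\sum_{i\in J}c_i\).

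**Theorem 4.1.** *Suppose only that \(\mu(A_i)>0\) for all \(i\). Then*
\[
\bar\varepsilon=\min_{J\neq\emptyset}\frac{I(A_J)}{c_J+I(A_J)}
\]
*is positive, and \(\delta^*\) is \(\Gamma_\varepsilon\)-minimax for every \(\varepsilon\le\bar\varepsilon\) for which the neighborhoods are disjoint.*

**Remark 4.1.** Summing (3.1) over \(i\in J\) gives \(\varepsilon c_J\le(1-\varepsilon)I(A_J)\). So \(\bar\varepsilon\) is at least as large as the level obtained from any choice of the \(B_i\). The condition on all subsets \(J\) has the form of the one in Hall's (1935) theorem on distinct representatives, although that theorem is not needed.

**Proof.** For non-empty \(J\), \(I(A_J)>0\), so \(\bar\varepsilon>0\). Given \(\delta\), define \(q\) as before, but now put \(q_i=\inf_{A_i}q\). Let \(J(t)=\{i:q_i>t\}\). Since \(q>t\) on \(A_{J(t)}\), Fubini's theorem gives
\[
\int q\Delta\,d\mu=\int_0^1I(\{q>t\})\,dt\ \ge\ \int_0^1I(A_{J(t)})\,dt .
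\]
By (3.4),
\[
\sum_i\pi_i\big[M_i(\delta^*)-M_i(\delta)\big]\ \le\ \sum_ic_iq_i=\int_0^1c_{J(t)}\,dt .
\]
Therefore (2.3) and the first inequality in (3.3) yield
\[
W(\delta)-W(\delta^*)\ \ge\ \int_0^1\big[(1-\varepsilon)I(A_{J(t)})-\varepsilon c_{J(t)}\big]\,dt\ \ge\ 0.\quad||
\]

**Example 4.1.** Consider classifying one observation among Bernoulli distributions with means \(1/4\), \(1/2\) and \(3/4\), using equal prior weights and 0-1 loss. Let \(\mu\) be counting measure on \(\{0,1\}\), and let the densities vanish elsewhere. Then \(A_1=\{1\}\), \(A_2=\{0,1\}\) and \(A_3=\{0\}\), so the sets required in Theorem 3.1 do not exist. However, \(\Delta(0)=\Delta(1)=1/12\) and \(c_i=1/3\), which give \(\bar\varepsilon=1/7\). The neighborhoods are disjoint for \(\varepsilon<1/5\). Thus \(\delta^*\) is \(\Gamma_\varepsilon\)-minimax at least for all \(\varepsilon\le1/7\).

## 5. HYPOTHESIS TESTING

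The preceding conditions on \(\varepsilon\) are sufficient, and they are not claimed to be necessary in general. For testing, (3.1) is also necessary.

Let \(k=2\) and \(\mathcal A=\{a_1,a_2\}\), with \(L(F_i,a_i)=0\) and \(L(F_i,a_j)=L_i>0\) for \(j\ne i\). Assume that each action is the unique Bayes action on a set of positive measure. Then
\[
c_i=\pi_iL_i,\qquad \Delta=|c_1f_1-c_2f_2|,\qquad A_i=\{x:\delta^*(x)\ne a_i,\ \Delta(x)>0\}.
\]
The sets \(A_1\) and \(A_2\) are disjoint, so Theorem 3.1 applies with \(B_i=A_i\).

For the converse, let \(\delta_i\) be the rule which always takes action \(a_i\). By (2.1), \(B(\pi,\delta_i)-B(\pi,\delta^*)=I(A_i)\). Also \(M_i(\delta_i)=0\), while \(M_j(\delta_i)=L_j=M_j(\delta^*)\) for \(j\neq i\). Hence (2.3) gives
\[
W(\delta_i)-W(\delta^*)=(1-\varepsilon)I(A_i)-\varepsilon c_i .
\]
It follows that, for disjoint neighborhoods, \(\delta^*\) is \(\Gamma_\varepsilon\)-minimax if and only if
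\[
\varepsilon\le\min_{i=1,2}\frac{I(A_i)}{c_i+I(A_i)} .
\]
That is, the Bayes test is Γ-minimax exactly as long as it is no worse than the two tests which ignore the data. This agrees with the censored likelihood ratio test of Huber (1965). Applied to the single observation \(X\), that test is the ordinary likelihood ratio test when the threshold lies strictly between the censoring points, and it is constant when the threshold lies outside them.
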